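# Player Compatibility and Endogenous Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Player compatibility (Fudenberg and He, 2021) compares two players' best replies to *correlated* play, because optimal experimentation can make independent opponents look correlated. We ask how much of this correlation matters. In isomorphically factorable games, outside a null set of payoffs, the experimentation frequencies of sufficiently patient Bayesian learners are ranked in every environment if and only if their best replies to *independent* play are ranked. Their priors may differ, provided each has full support and is independent across strategies. With Dirichlet-like priors and planning horizon $T$, a payoff margin of order $\log\log T/\log T$ suffices, and this order is sharp. We also study entry decisions in which the ranking must hold for every common independent prior and every discount factor. For generic payoffs we determine when all correlated profiles must be checked. With two binary opponents we find the exact condition, which can lie strictly between the independent and correlated ones.

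## 1 Introduction

Fudenberg and He (2018, 2021) derive restrictions on trembles from the experiments of agents who are learning how others play. The central result of the second paper, henceforth FH, is a ranking. In an isomorphically factorable game, suppose $i$ is more player-compatible with $s_i^*$ than $j$ is with $s_j^*$, and the two start with the same beliefs about third parties. Then $i$ uses $s_i^*$ at least as often as $j$ uses $s_j^*$. This ranking is the basis of player-compatible equilibrium (PCE).

The hypothesis compares best replies to all correlated profiles, even though opponents randomize independently and the agents know it. The reason is what FH call *endogenous correlation*. An agent who plans to abandon a strategy after bad news weights her opponents' actions by how long she expects to keep facing them, and these weights need not factor across opponents. FH point out that an independent version of their condition would say more than learning delivers. This paper asks which correlated profiles actually have to be checked.

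If priors are fixed and agents are patient enough, the answer for almost all payoffs is none of them (Theorem 1). Ranking the best replies to independent play is then necessary and sufficient, and the common prior can be dropped as well. Each prior need only have full support and be independent across the agent's strategies. The ranking holds exactly beyond a finite level of patience, against all distributions of play at once, and whatever the relation between patience and lifetime.

To see why, consider an agent with an independent prior. If she is myopic, she evaluates a strategy at her posterior mean, which is an independent profile. If she is very patient, she evaluates it near the most favorable profile that her data have not ruled out, which is again independent. In between she mixes profiles of the two kinds, and the mixture is correlated. Theorem 2 shows that this middle range can be very long. With uniform priors and a payoff margin of $\varepsilon$, the horizon needed to leave it can be $(1/\varepsilon)^{\Theta(1/\varepsilon)}$.

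If the ranking must hold for all common independent priors and all discount factors, the answer changes. We study this question for two agents who choose between a safe option and entry, where the entry payoff depends on third parties and, for $i$, never exactly ties the safe one. The full correlated test is necessary, whatever $j$'s payoffs, precisely when any two outcomes profitable for $i$ differ in every opponent's action (Theorem 3). With two binary opponents, the exact condition is the independent test plus a check at explicitly given correlated profiles (Theorem 4).

Section 2 sets up the model. Section 3 gives two examples, one of which has a PCE that patient learning eliminates. Section 4 treats patient learners, and Section 5 treats arbitrary patience. Proofs are in the Appendix.

### 1.1 Related Work

#### 1.1.1 Compatibility and Learning

Fudenberg and He (2018) rank sender types in signaling games. There each signal leads to one opponent information set, so the correlation studied here does not arise. From FH we take the model, the synthetic correlated profiles, the coupling in Lemma 2, and the idea of stopping on simulated observations, which we adapt in Lemma 6. Both papers give sufficient conditions for agents with common priors.

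The closest later work is Fudenberg and He (2026b). For signaling games with type-specific priors, it computes the asymptotic frequency of experiments with a strictly unprofitable signal, under restrictions on how fast lifetimes grow relative to the planning horizon. The formula involves Kullback–Leibler divergences and does not depend on the prior. That paper also shows that with much longer lifetimes, agents who have mistakenly abandoned their best signal can outnumber the experimenters. Theorem 1 gives an inequality rather than a ratio. In exchange it is exact at finite patience, is uniform over environments, needs no rate restriction, and allows several opponents as well as interaction between $i$ and $j$.

Fudenberg and He (2026a) prove that the regret of patient Bayesians vanishes uniformly when priors are comparable to Dirichlet distributions. Lemma 3 is a version of this fact for our setting.

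#### 1.1.2 Patient Experimentation

The link between Gittins indices and upper confidence bounds is due to Chang and Lai (1987). Confidence bounds based on divergence appear in Lai (1987) and Burnetas and Katehakis (1996). Russo (2021) proves the link for a Gaussian arm with a fixed prior, bounding the index above by perfect information and below by a simple policy. Proposition 2 follows this plan, and uses a prior-mass bound in the manner of Diaconis and Freedman (1990) to obtain an error that is uniform over histories.

## 2 Compatibility and Learning

### 2.1 Correlated and Independent Compatibility

Fix a finite game with perfect recall, counting Nature among the players. Each information set $h$ has an action set $A_h$ with at least two elements. Let $\Pi=\prod_h\Delta(A_h)$ be the set of behavior profiles. Fix players $i\ne j$, each with at least two strategies, and pure strategies $s_i^*\in\mathbb S_i$ and $s_j^*\in\mathbb S_j$.

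FH write $s_i^*\succsim s_j^*$ if the following holds. Whenever $s_j^*$ is a best reply to a full-support correlated profile, $s_i^*$ is the unique best reply to every full-support correlated profile with the same marginal on third parties. A *PCE* is a limit of equilibria of games in which each strategy $s$ must receive probability at least $\epsilon(s)>0$, where $\epsilon\to0$ and $\epsilon(s)\ge\epsilon(s')$ whenever $s\succsim s'$.

For $k\in\{i,j\}$, let $D_k(\pi)=u_k(s_k^*,\pi)-\max_{s\ne s_k^*}u_k(s,\pi)$.

**Definition 1.** The *compatibility margin* is
$$\mu=\min_{\pi\in\Pi}\max\{D_i(\pi),\,-D_j(\pi)\}.$$
*Independent compatibility* holds if $\mu>0$.

Thus $\mu>0$ says that whenever $s_j^*$ is a best reply to an independent profile, $s_i^*$ is the unique best reply to it. Likewise, $\mu<0$ says that some independent profile makes $s_j^*$ uniquely optimal and $s_i^*$ suboptimal. That profile can be taken totally mixed, so $s_i^*\succsim s_j^*$ implies $\mu\ge0$.

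### 2.2 Rational Learning in Factorable Games

Following FH, the game is *factorable* for $k$ if there are pairwise disjoint sets $F_k[s]$, $s\in\mathbb S_k$, of other players' information sets such that $k$'s payoff from $s$ is a one-to-one function of the actions on $F_k[s]$. Let $\mathcal H_{-ij}$ be the information sets of third parties. The game is *isomorphically factorable* if it is factorable for $i$ and $j$ and there is a bijection $\varphi:\mathbb S_i\to\mathbb S_j$ with
$$F_i[s]\cap\mathcal H_{-ij}=F_j[\varphi(s)]\cap\mathcal H_{-ij}\quad\text{for all }s.$$
We always require $\varphi(s_i^*)=s_j^*$.

Regard the entries of the payoff tables $u_k(s,\cdot)$ as parameters. Adding $t$ to the table of $s_i^*$ and subtracting $t$ from that of $s_j^*$ raises $\mu$ by $t$. So $\mu=0$ only on a Lebesgue-null set of payoffs.

An agent plays repeatedly against independent draws from an unknown *social distribution* $\pi\in\Pi$ and observes her payoffs. She survives each period with probability $\gamma\in[0,1)$ and discounts by $\delta\in[0,1)$. Both parameters are common to all agents. Write
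$$\beta=\delta\gamma,\qquad T=\frac1{1-\beta},\qquad L=\log T.$$

A prior of $k$ is *admissible* if the blocks $(\pi_h)_{h\in F_k[s]}$ are independent across $s$ and each has full support. It is *regular* if it is a product over information sets of densities that are positive on the interior. FH use regular priors, and these are admissible.

With an admissible prior the agent faces a bandit problem, and she plays a strategy with the highest Gittins (1979) index. Her lifetime frequency of $s$ is
$$\phi_k(s;\pi)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr\nolimits_\pi(k\text{ plays }s\text{ in period }t).$$

**Definition 2.** Given priors and $(\delta,\gamma)$, *$i$ is ranked above $j$* if $\phi_i(s_i^*;\pi)\ge\phi_j(s_j^*;\pi)$ for every $\pi\in\Pi$, however ties between indices are broken.

To describe the index, fix one strategy, with relevant information sets $F$ and payoff table $u$ on $A=\prod_{h\in F}A_h$. Identify $\theta\in\Theta=\prod_{h\in F}\Delta(A_h)$ with a product distribution on $A$, and extend $u$ linearly to $\Delta(A)$. For a possibly randomized stopping time $1\le\tau\le\infty$, put
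$$w_\tau(\theta)=\mathbb E_\theta\sum_{t=1}^{\tau}\beta^{t-1}\in[1,T].$$
Given $\theta$, the event $\{\tau\ge t\}$ is independent of the $t$-th draw, so the discounted payoff up to $\tau$ has mean $w_\tau(\theta)u(\theta)$. The Gittins index under a belief $\nu$ on $\Theta$ is therefore
$$G(u)=\sup_\tau u(\alpha_\tau),\qquad\text{where}\quad\alpha_\tau(a)=\frac{\mathbb E_\nu\big[w_\tau(\theta)\prod_h\theta_h(a_h)\big]}{\mathbb E_\nu[w_\tau(\theta)]}.$$
The distribution $\alpha_\tau$ is FH's *synthetic correlated profile*.

## 3 Examples

### 3.1 A Restaurant with Two Employees

**Example 1.** We modify FH's restaurant game. A critic $i$ and a diner $j$ choose **In** or **Out**. At the same time, a chef and a waiter each choose high effort (1) or low effort (0). **Out** pays zero. For $0<\varepsilon\le1/10$, the payoffs from **In** are as follows.

| efforts | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
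|---|---|---|---|---|
| critic, $v$ | $-1+\varepsilon$ | $\varepsilon$ | $2\varepsilon$ | $1+\varepsilon$ |
| diner, $u$ | $-\varepsilon$ | $-1-\varepsilon$ | $-1-2\varepsilon$ | $2-\varepsilon$ |

Each employee earns 2 per customer under low effort and 1 per customer under high effort. A visit by the critic adds $2.5$ under high effort and subtracts $2.5$ under low effort. If the customers come with probabilities $x_i$ and $x_j$, the gain from high effort is $4x_i-x_j$. An employee's payoff reveals who came under either effort, so employees act myopically.

With high-effort probabilities $\theta_1$ and $\theta_2$,
$$v(\theta)=\theta_1+\theta_2-1+e(\theta),\qquad u(\theta)=4\theta_1\theta_2-\theta_1-\theta_2-e(\theta),$$
where $\varepsilon\le e(\theta)\le2\varepsilon$. If $\theta_1+\theta_2\ge1$, then $v\ge\varepsilon$. Otherwise $4\theta_1\theta_2\le(\theta_1+\theta_2)^2\le\theta_1+\theta_2$, and $u\le-\varepsilon$. Together with the payoffs at $(0,0)$, this gives $\mu=\varepsilon$ for the two **In** strategies.

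Player compatibility fails. Against probability $2/3$ on $(0,0)$ and $1/3$ on $(1,1)$, the diner strictly prefers **In** and the critic strictly prefers **Out**.

A *steady state* is a profile $\pi$ at which each role's lifetime play against $\pi$ equals its component of $\pi$.

**Proposition 1.** *In Example 1, $(\mathbf{Out},\mathbf{Out},0,0)$ is a PCE. However, for any admissible priors of the customers and any independent Beta priors of the employees, all steady states converge to $(\mathbf{In},\mathbf{In},1,1)$ as $\delta\gamma\to1$.*

### 3.2 The Link-Formation Game

**Example 2.** In FH's anti-monotonic link-formation game, being **Active** pays $16\theta_1-4\theta_2$ to North-1 and $11\theta_1-9\theta_2$ to North-2, where $\theta_h$ is the probability that South-$h$ is **Active**. Being **Inactive** pays zero. North-1 is more player-compatible with **Active**, but $\mu=0$ because both players are indifferent at $\theta=(0,0)$.

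Here priors matter at every level of patience. Give North-2 independent uniform priors. Give North-1 independent priors that are uniform on $\theta_1$ and Beta$(5,1)$ on $\theta_2$. Against $\theta=(0,0)$, North-2 stays **Active** forever, while North-1 eventually stops (Appendix A.5). So the hypothesis $\mu>0$ in Theorem 1 cannot be replaced by $\mu\ge0$, or even by player compatibility.

## 4 Patient Learners

In this section the payoffs of $i$ and $j$ are normalized to lie in $[0,1]$. This affects neither behavior nor the sign of $\mu$.

### 4.1 The Optimistic Index

Fix a strategy with $m=|F|\ge1$ and a full-support prior $g$ on $\Theta$. After $n$ uses, let $\hat p_h$ be the empirical distribution at $h$. Define
$$\ell(\theta)=n\sum_{h\in F}\mathrm{KL}(\hat p_h\|\theta_h),\qquad I(u)=\max\{u(\theta):\theta\in\Theta,\ \ell(\theta)\le L\}.$$
For $n=0$, take $\hat p$ uniform and $\ell\equiv0$. The *optimistic index* $I$ involves neither correlation nor the prior. When $F$ is empty, both $I$ and $G$ equal the known payoff.

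For $\xi\in(0,1)$, let
$$\psi(\xi)=\inf_{\theta\in\Theta}g\big((1-\xi)\theta+\xi\Theta\big).$$
This is positive by compactness, since the sets $(1-\xi)\theta'+\xi\Theta$ for $\theta'$ near a given $\theta$ contain a common open set.

**Proposition 2.** *Let $0<\eta\le1/2$. If*
$$\eta^2\,\psi\big(\eta^3/(4m)\big)\,T^{\eta/2}\ge4,\tag{1}$$
*then $|G(u)-I(u)|\le(m+2)\eta$ after every history and for every $u:A\to[0,1]$.*

### 4.2 Independent Compatibility Ranks Patient Learners

**Theorem 1.** *Suppose the game is isomorphically factorable. Fix any admissible priors for $i$ and $j$, not necessarily related to each other.*

*(a) If $\mu>0$, there is $\bar\beta<1$ such that $i$ is ranked above $j$ whenever $\delta\gamma\ge\bar\beta$.*

*(b) If $\mu<0$, there is a social distribution $\pi$ with $\phi_i(s_i^*;\pi)\to0$ and $\phi_j(s_j^*;\pi)\to1$ as $\delta\gamma\to1$.*

*Hence, outside a null set of payoffs, $i$ is ranked above $j$ for all $\delta\gamma$ near one if and only if independent compatibility holds.*

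The idea of part (a) is as follows. A reversal requires a pair of histories with matching data at which $j$ chooses $s_j^*$ and $i$ chooses some $s'\ne s_i^*$. By Proposition 2, each choice is nearly justified by an optimistic independent profile. Factorability lets us splice the two profiles into one, which violates independent compatibility.

### 4.3 How Much Patience Is Needed

Call an admissible prior *Dirichlet-like* if its marginal on each block is at least a positive multiple of a product of Dirichlet distributions.

**Theorem 2.** *(a) Fix an isomorphic factoring and Dirichlet-like priors. There are constants $C$ and $T_0$, not depending on the payoffs in $[0,1]$, such that $i$ is ranked above $j$ whenever*
$$T\ge T_0\quad\text{and}\quad\mu\ge C\,\frac{\log\log T}{\log T}.$$

*(b) In Example 1, give both customers independent uniform priors. There is $T_1$ such that the diner plays **In** strictly more often than the critic against efforts $(0,0)$ whenever*
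$$T\ge T_1\quad\text{and}\quad0<\varepsilon\le\frac1{24}\,\frac{\log\log T}{\log T}.$$

The map $x\mapsto(x+2)/4$ normalizes Example 1 and leaves a margin of $\varepsilon/4$. So the order in part (a) is sharp, even with a common uniform prior. In that example, the horizon beyond which the ranking always holds is $(1/\varepsilon)^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$.

The ranking also holds there when $\beta<\varepsilon/4$ (Appendix A.5). For small $\varepsilon$, raising patience therefore first destroys the ranking and then restores it.

## 5 Rankings for All Priors and All Levels of Patience

The threshold in Theorem 1 depends on the priors. We now ask when the conclusion of FH holds in full, for every common regular prior and every discount factor.

### 5.1 Entry Problems

In an *entry problem*, $i$ and $j$ choose between **Out** and **In**. **Out** pays zero and reveals nothing. **In** reveals the actions $a\in A=A_1\times\dots\times A_m$ of $m$ third parties, and pays $v(a)$ to $i$ and $u(a)$ to $j$. We assume that $v$ takes both signs and is never zero on $A$. Call $a$ *good* if $v(a)>0$ and *bad* otherwise. In this section, ties between indices go to **Out**.

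**Definition 3.** Write $v\trianglerighteq u$ if $\phi_i(\mathbf{In};\pi)\ge\phi_j(\mathbf{In};\pi)$ for every common regular prior, all $\delta,\gamma\in[0,1)$, and every $\pi$.

The *correlated test* requires that $v(\alpha)\le0$ imply $u(\alpha)\le0$ for all $\alpha\in\Delta(A)$. This is player compatibility, up to the treatment of ties. The *independent test* imposes the same requirement on product distributions only. By Lemma 4 in the Appendix,
$$\text{correlated test}\ \Longrightarrow\ v\trianglerighteq u\ \Longrightarrow\ \text{independent test}.$$

### 5.2 When Every Correlated Profile Matters

**Theorem 3.** *Fix $v$ in an entry problem. The relation $v\trianglerighteq u$ is equivalent to the correlated test for every $u$ if and only if any two distinct good profiles differ in every coordinate.*

For instance, if entry pays for $i$ only when all opponents cooperate, FH's condition cannot be weakened except at ties. If there are at least two opponents and entry also pays when some one of them defects, it can.

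The reason is that an independent prior concentrated near a bad profile makes a distant good profile much less likely than any profile on the way to it. If one of those intermediate profiles is also good, it draws $i$ in well before the distant one affects $j$'s decision.

### 5.3 The Exact Condition with Two Binary Opponents

Let $m=2$ and $|A_1|=|A_2|=2$. For a bad profile $b$, let $\theta^b_h$ be the mixed action of opponent $h$ farthest from $b_h$ subject to $v(\theta^b_h,b_{-h})\le0$. So $\theta^b=(\theta_1^b,\theta_2^b)$ combines two departures from $b$, neither of which alone makes entry profitable for $i$. If $v(\theta^b)>0$, let $\alpha^b\in\Delta(A)$ be the mixture of $b$ and $\theta^b$ at which $v=0$.

**Theorem 4.** *In an entry problem with two binary opponents, $v\trianglerighteq u$ if and only if the independent test holds and $u(\alpha^b)\le0$ for every bad $b$ with $v(\theta^b)>0$.*

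To illustrate, list profiles in the order $00,10,01,11$, and let $v=(-1,1,1,1)$ and $u=(0,-1,-1,\kappa)$.

- The correlated test holds exactly when $\kappa\le0$.
- The independent test holds exactly when $\kappa\le2+2\sqrt2$. In terms of odds $s$ and $t$, it requires $\kappa\le1/s+1/t$ whenever $s+t+st\le1$.
- Since $\alpha^{00}=(3,1,1,1)/6$, we have $v\trianglerighteq u$ exactly when $\kappa\le2$.

## 6 Concluding Discussion

Theorem 1 supports a strengthening of PCE for patient learners: require $\epsilon(s_i^*)\ge\epsilon(s_j^*)$ also when $\mu>0$. Such equilibria exist by FH's argument, since equal trembles meet every restriction. The strengthening removes the low-effort equilibrium of Example 1. As in FH, the learning results justify the restrictions on trembles in isomorphically factorable games. They do not show that every limit of steady states is an equilibrium of this kind.

Two questions remain open. We have not classified the payoffs with $\mu=0$ for patient agents who share a prior. We have also not determined the relation $\trianglerighteq$ beyond the cases settled by Theorems 3 and 4.

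## Appendix: Proofs

### A.1 Preliminaries

Let $J(u)=\sup_\tau\mathbb E_\nu[w_\tau u]$. Since $1\le w_\tau\le T$, the numbers $J(u)$ and $G(u)$ have the same sign. If the values of $u$ lie in an interval of length $R$, the same bounds give
$$J(u)\le\mathbb Eu+T\,\mathbb Eu^+,\qquad\mathbb Eu\le G(u)\le\mathbb Eu+\beta R.\tag{2}$$
For the last inequality, note that
$$\mathbb E[w_\tau(u-\mathbb Eu)]=\mathbb E[(w_\tau-1)(u-\mathbb Eu)]\le R(\mathbb Ew_\tau-1)\le\beta R\,\mathbb Ew_\tau.$$

The value $J$ is continuous in $\beta<1$ and weakly continuous in $\nu$. Indeed, it is a locally uniform limit of finite-horizon values, each a maximum of finitely many polynomials in $\beta$ and the moments of $\nu$.

**Lemma 1.** *Suppose $u$ takes values in an interval of length $R$ containing zero, and $0<\eta\le R$. There is a stopping time with $w_\tau(\theta)u(\theta)\ge-2R^2/\eta$ for all $\theta$, and $w_\tau(\theta)u(\theta)\ge\eta T/2$ whenever $u(\theta)\ge\eta$. Consequently*
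$$J(u)\ge\tfrac12\eta T\,\nu(u\ge\eta)-2R^2/\eta.\tag{3}$$

*Proof.* Let $S_t$ be the undiscounted sum of the first $t$ payoffs, and stop as soon as $S_t<-R^2/\eta$. Then $S_{t\wedge\tau}\ge-2R^2/\eta$ on every path. The discounted payoff equals $(1-\beta)\sum_{t\ge1}\beta^{t-1}S_{t\wedge\tau}$, which proves the first bound.

If $u(\theta)\ge\eta$, Hoeffding's lemma shows that $\exp(-8\eta S_t/R^2)$ is a supermartingale. The maximal inequality gives $\Pr_\theta(\tau<\infty)\le e^{-8}$, so $w_\tau(\theta)\ge T/2$. ∎

Say that histories of $i$ and $j$ *match on* $s\in\mathbb S_i$ if $i$ has used $s$ as many times as $j$ has used $\varphi(s)$, and these uses showed the same actions on $F_i[s]\cap\mathcal H_{-ij}$. The next lemma is FH's Proposition 5. We include a short proof.

**Lemma 2.** *Suppose there is no $s'\ne s_i^*$ and pair of histories, matching on $s_i^*$ and $s'$, at which $s_j^*$ has the highest index for $j$ and $s'$ has the highest index for $i$. Then $i$ is ranked above $j$.*

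*Proof.* For each $s$ and $n$, draw a pure profile independently from $\pi$. Let $i$ meet it on her $n$-th use of $s$, and $j$ on her $n$-th use of $\varphi(s)$. It suffices to show that for each $n\ge0$, the $(n+1)$-th use of $s_i^*$ comes no later than that of $s_j^*$.

Suppose this fails for $n$. By the end of the period in which $j$ makes that use, $i$ has used some $s'\ne s_i^*$ more often than $j$ has used $\varphi(s')$. For $k\le n$, let $f(k)$ count $j$'s uses of $\varphi(s')$ before her $(k+1)$-th use of $s_j^*$. For $r\le f(n)$, let $\bar f(r)$ count $i$'s uses of $s_i^*$ before her $(r+1)$-th use of $s'$.

Both functions are nondecreasing, and $\bar f(f(n))\le n$. The least $k$ with $\bar f(f(k))\le k$ therefore satisfies $\bar f(f(k))=k$. The histories just before $j$'s $(k+1)$-th use of $s_j^*$ and $i$'s $(f(k)+1)$-th use of $s'$ then match on $s_i^*$ and $s'$, a contradiction. ∎

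### A.2 Proof of Proposition 2

Put $\xi=\eta^3/(4m)$, $\psi=\psi(\xi)$, and $B(\theta)=(1-\xi)\theta+\xi\Theta$. In this proof, mixtures are taken separately at each information set. We use four facts.

1. $|u((1-t)\theta+t\theta')-u(\theta)|\le mt$ for $t\in[0,1]$, by changing one coordinate at a time.
2. $\ell((1-\eta)\theta+\eta\hat p)\le(1-\eta)\ell(\theta)$, by convexity.
3. $\ell(\theta)\ge2n(u(\theta)-u(\hat p))^2$, by Pinsker's inequality for the two product distributions.
4. On $B(\theta)$ we have $\ell\le\ell(\theta)-mn\log(1-\xi)\le\ell(\theta)+n\eta^3/2$.

The posterior $\nu$ has density $e^{-\ell}/Z$ with respect to $g$. Applying fact 4 at $\hat p$ gives
$$\psi e^{-n\eta^3/2}\le Z\le1.$$

*Upper bound.* Let $c=I+m\eta$, and suppose $u(\theta)>c$. By fact 1, the point $(1-\eta)\theta+\eta\hat p$ has payoff above $I$. So fact 2 gives $\ell(\theta)>L/(1-\eta)$. Since $I\ge u(\hat p)$, fact 3 gives $\ell(\theta)\ge2n\eta^2$. Hence
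$$\ell(\theta)-n\eta^3/2\ge(1-\eta/4)\,\ell(\theta)\ge(1+\eta/2)L.$$
By (1), $\nu(u>c)\le T^{-1-\eta/2}/\psi\le\eta/T$. Therefore $G\le c+T\nu(u>c)\le I+(m+1)\eta$.

*Lower bound for $n\le L/\eta^2$.* Let $\theta^*$ attain $I$, and put $\theta^0=(1-\eta)\theta^*+\eta\hat p$. On $B(\theta^0)$ we have $u\ge I-(m+1)\eta$ and $\ell\le(1-\eta/2)L$. So
$$\nu\big(u\ge I-(m+1)\eta\big)\ge\psi\,T^{-1+\eta/2}\ge\frac4{\eta^2T}.$$
Let $c=I-(m+2)\eta$. If $c\le0$, then $G\ge c$ trivially. Otherwise (3), applied to $u-c$ with $R=1$, gives $J(u-c)\ge0$, so again $G\ge c$.

*Lower bound for $n>L/\eta^2$.* Fact 3 gives $I\le u(\hat p)+\eta$. It also shows that $\ell-n\eta^3/2\ge n\eta^2>L$ wherever $u<u(\hat p)-\eta$. That event thus has posterior probability at most $1/(T\psi)\le\eta$. Hence
$$G\ge\mathbb Eu\ge u(\hat p)-2\eta\ge I-3\eta.\qquad∎$$

### A.3 Proof of Theorem 1

*Part (a).* By Proposition 2, for $\beta$ near one there is $\Lambda<\mu/2$ such that $|G-I|\le\Lambda$ for both agents, all strategies, and all histories. Suppose there were a strategy $s'$ and a pair of histories of the kind excluded in Lemma 2. Write $I_k(s)$ for the optimistic indices at these histories. Construct $\pi\in\Pi$ as follows.

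- On $F_j[s_j^*]$, use a profile attaining $I_j(s_j^*)$.
- On $F_i[s']$, use a profile attaining $I_i(s')$.
- At all other information sets in $\bigcup_sF_j[s]$, use $j$'s empirical distributions.
- At the remaining information sets in $F_i[s_i^*]$, which belong to player $j$, use $i$'s empirical distributions.
- Elsewhere, choose arbitrarily.

The first two instructions do not conflict. Any element of $F_i[s']$ that lies in some $F_j[s]$ belongs to a third party, so it lies in $F_j[\varphi(s')]$ and in no other $F_j[s]$.

We claim that $\pi$ satisfies the constraint $\ell\le L$ for $i$'s strategy $s_i^*$ and for every strategy of $j$. For $s_i^*$, the third-party terms of $\ell$ also occur in $j$'s sum for $s_j^*$, because the histories match, and the other terms are zero. The same argument compares $\varphi(s')$ with $s'$. For $s_j^*$ the constraint holds by construction, and for $j$'s remaining strategies $\ell=0$.

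Since $s_j^*$ and $s'$ have the highest Gittins indices,
$$u_j(s_j^*,\pi)=I_j(s_j^*)\ge I_j(s)-2\Lambda\ge u_j(s,\pi)-2\Lambda\quad\text{for all }s\in\mathbb S_j,$$
$$u_i(s',\pi)=I_i(s')\ge I_i(s_i^*)-2\Lambda\ge u_i(s_i^*,\pi)-2\Lambda.$$
Thus $\max\{D_i(\pi),-D_j(\pi)\}\le2\Lambda<\mu$, which contradicts the definition of $\mu$. Lemma 2 now gives the ranking.

*Part (b).* Choose $\pi$ with $D_j(\pi)>0>D_i(\pi)$, and apply the following lemma to each agent. ∎

**Lemma 3.** *Fix an admissible prior for $k$ and a number $d>0$. As $\beta\to1$, $\phi_k(s;\pi)\to0$ uniformly over the pairs $(s,\pi)$ at which $s$ pays at least $d$ less than a best reply.*

*Proof.* Let $m\ge1$ bound the sizes of the sets $F_k[s]$. Choose $\eta\le1/2$ with $(3m+6)\eta<d$, and let $\kappa>0$. By Hoeffding's inequality and a union bound, there is $N$, independent of $\pi$, such that the following event has probability at least $1-\kappa$: for every strategy $s$ and every sample size $n\ge N$, we have $|u_k(s,\hat p)-u_k(s,\pi)|\le\eta$.

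For $n<N$, mix each $\pi_h$ with the uniform distribution, giving the latter weight $\eta$. The value of $\ell$ at this profile is bounded independently of $\pi$ and the data, so it is at most $L$ for large $L$.

On the event, every strategy therefore has $I\ge u_k(s,\pi)-m\eta$ at all times. By fact 3, it has $I\le u_k(s,\pi)+2\eta$ once $n\ge L/\eta^2\ge N$. Proposition 2 then shows that, for large $L$, a strategy with loss at least $d$ is used at most $L/\eta^2+1$ times. Since $1-\gamma\le1/T$,
$$\phi_k(s;\pi)\le\kappa+(L/\eta^2+1)/T.$$
Let $T\to\infty$ and then $\kappa\to0$. ∎

### A.4 Proof of Theorem 2

*Part (a).* On each block, a Dirichlet-like prior dominates a measure with density $c\prod_{h,a}\theta_h(a)^\kappa$, for some $c>0$ and $\kappa\ge0$. The coordinates of $(1-\xi)\theta+\xi\zeta$ are at least those of $\xi\zeta$. Changing variables to $\zeta$ gives $\psi(\xi)\ge c'\xi^d$, with constants $c',d>0$ that we can take common to all blocks.

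Let $m\ge1$ bound the block sizes, and set $\eta=(6d+6)(\log L)/L$. For large $L$ we have $1/L\le\eta\le1/2$ and $T^{\eta/2}=L^{3d+3}$. The left side of (1) is then at least $c'(4m)^{-d}L$, so (1) holds for large $L$. The proof of Theorem 1(a) applies whenever $\mu>2(m+2)\eta$.

*Part (b).* We use the unnormalized payoffs of Example 1. All statements for large $L$ are uniform in $\varepsilon\le(\log L)/(24L)$. After $k$ visits that each show $(0,0)$, the probabilities $\theta_1$ and $\theta_2$ are independent, each with density $(k+1)(1-\theta_h)^k$. Put $q_k=T4^{-k}/\sqrt k$.

**Step 1: the critic stops.** For $k\ge5$ we have $\mathbb Ev\le-1/2$. Let $r=1+2\varepsilon$ and $y_h=1-\theta_h$, so that $v\le r-y_1-y_2$. Integrating over the triangle $y_1,y_2\ge0$, $y_1+y_2\le r$ gives
$$\mathbb Ev^+\le(k+1)^2\,r^{2k+3}\frac{(k!)^2}{(2k+3)!}=\frac{r^{2k+3}}{(2k+3)\binom{2k+2}{k+1}}<\frac{e^{4\varepsilon k}\,4^{-k}}{2\sqrt k}.$$
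Here we used $\binom{2N}{N}\ge4^N/(2\sqrt N)$ and $r^3<2$.

Let $n$ be the least $k\ge1$ with $q_ke^{4\varepsilon k}\le1$. For large $L$ we have $5\le n\le L$. By (2), $J(v)<0$ after $n$ visits, so the critic visits at most $n$ times. The minimality of $n$ also gives
$$q_k\ge q_n\ge q_{n-1}/8\ge e^{-4\varepsilon L}/8\qquad(1\le k\le n).\tag{4}$$

**Step 2: the diner continues after $k\le L/3$ visits.** The profile $(2/3,2/3)$ has $\ell=2k\log3\le L$ and $u>1/5$. By Proposition 2, $G(u)>0$ for large $L$.

**Step 3: the diner continues after $L/3<k\le n$ visits.** Let $Q$ be the set of profiles $(\frac12+z+y,\ \frac12+z-y)$ with
$$\varepsilon+3/k\le z\le\varepsilon+4/k,\qquad|y|\le k^{-1/2}.$$
For large $L$, this set lies in the unit square and has area $4k^{-3/2}$. On $Q$,
$$u\ge2z-4y^2-2\varepsilon\ge\frac2k,\qquad\theta_1\theta_2\ge\frac14,\qquad(1-\theta_1)(1-\theta_2)\ge\frac{1-4\varepsilon-20/k}4.$$
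Since $1-x\ge e^{-2x}$ on $[0,1/2]$, it follows that $\nu(Q)\ge4\sqrt k\,4^{-k}e^{-8\varepsilon k-40}$.

Consider the following rule. Visit once, and stop unless the outcome is $(1,1)$. In that case, start the rule of Lemma 1 with $R=4$ and $\eta=2/k$. Its value is at least
$$\mathbb Eu-16k\,\mathbb E[\theta_1\theta_2]+\frac\beta4\cdot\frac Tk\,\nu(Q)\ \ge\ -\frac{18}k-2\varepsilon+\beta e^{-40}q_ke^{-8\varepsilon k}.$$
By (4), $\beta\ge1/2$, and $12\varepsilon L\le\frac12\log L$, this is at least
$$-\frac{54}L-\frac{\log L}{12L}+\frac{e^{-40}}{16\sqrt L},$$
which is positive for large $L$.

The diner therefore visits in each of her first $n+1$ periods, and $\phi_j\ge1-\gamma^{n+1}>1-\gamma^n\ge\phi_i$. ∎

### A.5 Proof of Proposition 1 and Details of the Examples

*The low-effort profile is a PCE.* The critic's **In** is not ranked by $\succsim$ above any other player's strategy.

- For the diner's **In**, perturb the correlated profile in Example 1 to have full support.
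- For the diner's **Out**, use efforts near $(0,0)$.
- Either effort of an employee is optimal against some totally mixed play of the customers, regardless of the other employee. We may combine that play with efforts near $(0,0)$, where the critic prefers **Out**.

So the trembles that put $t^2$ on the critic's **In** and $t$ on every other strategy are player-compatible. For small $t$, play $(\mathbf{Out},\mathbf{Out},0,0)$ with the largest allowed probabilities. Both customers strictly prefer **Out**, and the gain from high effort is $4t^2-t<0$. Letting $t\to0$ proves the claim.

*Steady states.* Take any sequence of steady states with $\beta\to1$. By Theorem 1, eventually $x_i\ge x_j$.

After any $n\le L/(2\log4)$ visits, the profile $(3/4,3/4)$ has $\ell\le L$ and $v\ge1/2$. By Proposition 2, the critic thus plays **In** in her first $N$ periods whatever she sees, where $N\to\infty$. Hence
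$$x_i/(1-\gamma)\ge1+\gamma+\dots+\gamma^{N-1}\to\infty.$$

Fix $\kappa>0$, and consider an employee of age $t\ge\kappa/(1-\gamma)$, so that $tx_i\to\infty$. By Chebyshev's inequality, with probability at least $1-10/(tx_i)$ she has seen at least $\frac23tx_i$ critics and at most $2tx_i$ diners. Her posterior mean of $4x_i-x_j$ is then at least $(\frac83-2-o(1))x_i>0$, and she chooses high effort.

The mass of these ages tends to $e^{-\kappa}$. Since $\kappa$ was arbitrary, efforts converge to $(1,1)$. Lemma 3 now gives $x_i,x_j\to1$. ∎

*Low patience in Example 1.* Let $\beta<\varepsilon/4$, and fix a common regular belief. If $G(u)\ge0$, then $\mathbb Eu>-\varepsilon$ by (2). The predictive distribution is a product and $\mu=\varepsilon$, so $G(v)\ge\mathbb Ev\ge\varepsilon$. Lemma 2 gives the ranking.

*Example 2.* After $n$ observations of $(0,0)$, North-2 expects $2/(n+2)>0$ from **Active**, so she never stops. North-1 expects
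$$\frac{16}{n+2}-\frac{20}{n+6}=-\frac4n+O(n^{-2}).$$
For $n\ge15$, her expected payoff after $t$ further trials is negative unless she has seen South-1 **Active**. That event has probability at most $t/n$, and on it her expected payoff is at most $16(t+1)/n$. For fixed $\beta$, therefore,
$$J\le-\frac4n+O(n^{-2})+\frac{16}{n^2}\sum_{t\ge1}\beta^t\,t(t+1),$$
which is negative for large $n$.

### A.6 Proof of Theorem 3

Let $\mathcal S(v)$ be the set of synthetic profiles $\alpha_\tau$ that arise from any stopping time, any regular $\nu$, and any $\beta$ such that $J(v)\le0$. It is contained in the polytope $P=\{\alpha\in\Delta(A):v(\alpha)\le0\}$.

**Lemma 4.** *We have $v\trianglerighteq u$ if and only if $u\le0$ on $\mathcal S(v)$. In that case the independent test holds.*

*Proof.* If $u>0$ somewhere on $\mathcal S(v)$, then $J(v)\le0<J(u)$ for some regular prior and some $\beta$. Taking $\delta=\gamma=\sqrt\beta$, agent $i$ never enters and $j$ does.

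Conversely, suppose $u\le0$ on $\mathcal S(v)$. Give both agents the same sequence of observations. Posteriors remain regular, so $i$ continues whenever $j$ does.

For the last claim, take $\beta=0$. Then $\mathcal S(v)$ contains every interior product with $v<0$, so it suffices to show that a product $\theta$ with $v(\theta)=0$ is a limit of products with $v<0$. If it were not, $\theta$ would be a local minimum of $v$ on the face of $\Theta$ that contains it in its relative interior. By multilinearity, $v(\theta)$ equals the average of $v$ over a small product of balls centered at $\theta$ in that face. So $v$ would vanish near $\theta$ on the face and, being a polynomial, on the whole face. This is impossible, since $v$ is nonzero at the vertices. ∎

**Lemma 5.** *Let $b$ be bad, let $\theta\in\Theta$ have $v(\theta)>0$, and put $H=\{h:\theta_h\ne b_h\}$. Suppose $v(\theta_S,b_{-S})\le0$ for every $S\subsetneq H$. Let $\alpha$ be the mixture of $b$ and $\theta$ in $\Delta(A)$ at which $v=0$. If $v\trianglerighteq u$, then $u(\alpha)\le0$.*

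*Proof.* Suppose $u(\alpha)>0$. Equivalently,
$$D:=u(\theta)+u(b)\,v(\theta)/|v(b)|>0.$$
By Lemma 4, $u(b)\le0$. Let $d=|H|$. Let $\nu_\lambda$ be the product belief under which the mixed action at each $h\in H$ is $\theta_h$ with probability $\lambda$ and $b_h$ otherwise. At every other $h$ it is $b_h$.

For small $\lambda$, $J(v)$ is negative at $\beta=0$. By (3), it is positive for $\beta$ near one. Let $\beta_\lambda>0$ be its smallest zero, and use this discount factor. By (3), $\lambda^dT\le K$ for a constant $K$ independent of $\lambda$.

Choose $\tau$ with $\mathbb E[w_\tau v]\ge-\lambda$. Put $x=(1-\lambda)^dw_\tau(b)$ and $y=\lambda^dw_\tau(\theta)$. All states other than $\theta$ have $v\le0$, so
$$x\,|v(b)|\le y\,v(\theta)+\lambda.\tag{5}$$
Since $x\ge(1-\lambda)^d$, the number $y$ stays bounded away from zero as $\lambda\to0$.

Modify $\tau$ by stopping no later than $N=\lceil\lambda^{-1/2}\rceil$, unless by then every $h\in H$ has shown an action other than $b_h$. This has the following effects on the payoff from $u$.

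- The weight on $b$ does not increase, and $u(b)\le0$.
- The weight on $\theta$ falls by at most $K\sum_{h\in H}\theta_h(b_h)^N=o(1)$.
- The remaining states have total probability at most $d\lambda$, and in them the rule stops by $N$. They contribute $o(1)$.

Using (5), we obtain
$$J(u)\ge x\,u(b)+y\,u(\theta)-o(1)\ge yD-o(1)>0$$
for small $\lambda$. Fix such a $\lambda$ and lower $\beta$ slightly, so that $J(v)<0<J(u)$. Regular priors are weakly dense among product beliefs, so the same strict inequalities hold for a regular prior. This contradicts Lemma 4. ∎

*Proof of the "if" part of Theorem 3.* The extreme points of $P$ are the bad profiles and the zeros of $v$ on segments joining a good $a$ to a bad $b$. Suppose that distinct good profiles differ in every coordinate, and let $v\trianglerighteq u$. Lemma 4 gives $u\le0$ at the bad profiles.

For a segment, let $H=\{h:a_h\ne b_h\}$ and $S\subsetneq H$. The profile $(a_S,b_{-S})$ either equals $b$, or differs from $a$ while sharing a coordinate with it. In both cases it is bad, so Lemma 5 applies with $\theta=a$. Thus $u\le0$ at every extreme point of $P$, which is the correlated test.

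*Proof of the "only if" part.* Suppose two distinct good profiles agree at some coordinate $h_0$.

**Step 1: there are good profiles $a\ne c$ and a bad profile $b$ with $c_h\in\{a_h,b_h\}$ for all $h$.** Suppose not. Then whenever $a\ne c$ are good, every profile that agrees with $c$ on $\{h:a_h\ne c_h\}$ is good. Applying this to the given pair yields a whole line of good profiles along which only coordinate $h_0$ varies. Applying it to pairs on that line shows that every profile is good. This contradicts the assumption that $v$ takes both signs.

**Step 2: the zero $\alpha^*$ of $v$ between $a$ and $b$ is not in the closure of $\mathcal S(v)$.** Suppose $\alpha_k\to\alpha^*$, where $\alpha_k\in\mathcal S(v)$ comes from a belief $\nu_k$, a horizon $T_k$, and weights $w_k$. Put $W_k=\mathbb E_{\nu_k}w_k$ and $\rho_k=w_k\nu_k/W_k$. Along a subsequence, $\nu_k\to\nu$ and $\rho_k\to\rho$ weakly. The limit $\nu$ is a product measure, and $\alpha^*$ is the $\rho$-mixture of product distributions.

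The profiles $a$ and $b$ differ in at least two coordinates. So the only product distributions supported on $\{a,b\}$ are $a$ and $b$ themselves. Hence $\rho$ is supported on these two points of $\Theta$, and gives each positive mass.

For a pure profile $x$, let $N(x)=\{\theta:\theta_h(x_h)>1-\kappa\text{ for all }h\}$. Choose $\kappa<1/2$ so small that $v$ exceeds a positive constant on $N(a)\cup N(c)$. By (3), both $T_k\nu_k(N(a))$ and $T_k\nu_k(N(c))$ are bounded. On the other hand,
$$\frac{T_k\nu_k(N(a))}{W_k}\ge\rho_k(N(a)),\qquad\liminf_k\rho_k(N(a))>0.$$
So $W_k$ is bounded. Since $W_k\ge1$, it also follows that $T_k\nu_k(N(a))$ is bounded away from zero.

Because $\nu_k\le W_k\rho_k$, the product measure $\nu$ is supported on $\{a,b\}$ and is therefore a point mass. Since $\mathbb E_\nu v\le0$, it is the point mass at $b$. Independence now gives
$$\frac{\nu_k(N(a))}{\nu_k(N(c))}=\prod_{h:\,c_h\ne a_h}\frac{\nu_k\big(\theta_h(a_h)>1-\kappa\big)}{\nu_k\big(\theta_h(b_h)>1-\kappa\big)}\to0.$$
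Thus $T_k\nu_k(N(c))\to\infty$, a contradiction.

**Step 3: separation.** The point $\alpha^*$ is extreme in $P$. By Step 2, it lies outside the convex hull of the closure of $\mathcal S(v)$, which is compact. So some payoff table $u$ is strictly negative on that hull and positive at $\alpha^*$. A small perturbation makes $u$ one-to-one if desired. By Lemma 4, $v\trianglerighteq u$, yet the correlated test fails. ∎

### A.7 Proof of Theorem 4

Necessity follows from Lemma 4, and from Lemma 5 with $\theta=\theta^b$. Sufficiency uses one more property of synthetic profiles.

**Lemma 6.** *Let $m=2$ and $\alpha\in\mathcal S(v)$. For each action $y$ of opponent 2, there is a mixed action $p_2$ such that the product of $\alpha(\cdot\mid a_2=y)$ and $p_2$ has $v\le0$. The same holds with the opponents exchanged.*

*Proof.* Let $\alpha$ come from $\nu=\nu_1\otimes\nu_2$ and $\tau$, and let $p_2$ be the mean of $\nu_2$. Privately draw $\theta_2'$ from the distribution $\theta_2(y)\,\nu_2(d\theta_2)/p_2(y)$. Apply $\tau$ to the real actions of opponent 1, together with actions of opponent 2 simulated from $\theta_2'$.

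This randomized stopping time has weight
$$w'(\theta_1)=\frac1{p_2(y)}\int w_\tau(\theta_1,\theta_2)\,\theta_2(y)\,\nu_2(d\theta_2).$$
Its synthetic profile is thus the product of $\alpha(\cdot\mid a_2=y)$ and $p_2$. Since $J(v)\le0$, this profile has $v\le0$. ∎

By Lemma 4, it suffices to write each $\alpha\in\mathcal S(v)$ as a nonnegative combination of the profiles $\alpha^b$ and of products with $v\le0$.

**Case 1: one good profile, or two opposite ones.** If there are two opposite good profiles, every segment from a good profile to a bad one changes a single coordinate. All extreme points of $P$ are then products. If there is one good profile $a$, the only exception lies on the segment from $a$ to the opposite profile $b$. There $\theta^b=a$, so the exception is $\alpha^b$.

For the remaining cases we work with unnormalized vectors, in the order $00,10,01,11$. For $s,t>0$, consider the change of coordinates
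$$\alpha_{xy}\mapsto s^{-x}t^{-y}\alpha_{xy},\qquad v_{xy}\mapsto s^xt^yv_{xy}.$$
It preserves $v(\alpha)$. Up to normalization, it also preserves products, the construction of $\alpha^b$, and the conclusion of Lemma 6. We use it, together with a positive rescaling of $v$, to simplify the decomposition.

**Case 2: three good profiles.** We may take $v=(-1,1,1,z)$ with $z>0$. Then $\alpha^{00}\propto(2+z,1,1,1)$. A product in which either opponent puts more weight on 1 than on 0 has $v>0$. So Lemma 6 gives $\alpha_{11}\le\min\{\alpha_{10},\alpha_{01}\}$. Write
$$\alpha=\alpha_{11}(2+z,1,1,1)+(\alpha_{10}-\alpha_{11})(1,1,0,0)+(\alpha_{01}-\alpha_{11})(1,0,1,0)+r(1,0,0,0).$$
The first three vectors have $v=0$, so $r=-v(\alpha)\ge0$. The last three are products with $v\le0$.

**Case 3: two adjacent good profiles.** Label the opponents and actions so that the good profiles are $10$ and $11$, and $v_{11}/|v_{01}|\ge v_{10}/|v_{00}|$. We may then take $v=(-1,1,-1,z)$ with $z\ge1$. A product in which opponent 1 puts more weight on 1 than on 0 has $v>0$. So Lemma 6 gives $\alpha_{10}\le\alpha_{00}$ and $\alpha_{11}\le\alpha_{01}$.

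If $z\alpha_{11}\le\alpha_{01}$, then $\alpha=(\alpha_{00},\alpha_{10},0,0)+(0,0,\alpha_{01},\alpha_{11})$ is a sum of two products with $v\le0$.

Otherwise $z>1$ and $\alpha^{00}\propto(z-1,0,1,1)$. Write
$$\alpha=\frac{z\alpha_{11}-\alpha_{01}}{z-1}(z-1,0,1,1)+\frac{\alpha_{01}-\alpha_{11}}{z-1}(0,0,z,1)+\alpha_{10}(1,1,0,0)+r(1,0,0,0).$$
The first three coefficients are nonnegative, and the corresponding vectors have $v=0$. So $r=-v(\alpha)\ge0$. The last three vectors are products with $v\le0$, which completes the proof. ∎
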